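\documentclass[10pt,a4paper]{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\CE}{\ensuremath{\mathsf{C_{=}P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\DP}{\ensuremath{\mathsf{D^P}}}
\newcommand{\Prob}{\textsc{Poly-Probabilistic-Reason}}
\newcommand{\Ratio}{\textsc{Poly-Ratio-Reason}}
\newcommand{\op}[1]{\textsf{#1}}
\DeclareMathOperator{\Plans}{Plans}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\rej}{rej}

\title{Probability Reasoning with Plans, Directly from Turing Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

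\begin{abstract}
Probability reasoning asks whether a given fraction $p$ of the polynomially bounded plans of a planning task satisfies a query. Speck, Hecher, Gnad, Fichte, and Corr\^ea (AAAI 2025) state that this problem is \CE-complete. Their proof passes through propositional formulas in both directions and relies on several count-preserving translations.

We give a short proof from the definition of \CE{} alone. It shows \CE-hardness in general, and \CE-completeness once we exclude the instances that have no plan but ask for $p>0$. These instances are a gap in the original proof. With them included, we show that the problem is complete for $\NP\wedge\CE$. The statement as printed is therefore equivalent to $\NP\subseteq\CE$, an inclusion that fails relative to an oracle and that we do not prove.
\end{abstract}

\section{Introduction}

A planning task can have exponentially many short plans, and one may want to know how common a property is among them. Speck et al.~\cite{SHGFC25} formalize this as \emph{probability reasoning}. If the task has $N$ plans within the length bound and $N_Q$ of them satisfy a query $Q$, the problem is to decide whether $N_Q/\max(1,N)$ equals a given rational $p=n/d$. Their main complexity result, Theorem~9, classifies the problem as \CE-complete.

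The class \CE{} compares the accepting and the rejecting paths of a nondeterministic machine. In this paper, we match plans with such paths directly, with no formula in between.

\paragraph{Contributions}
\begin{enumerate}
\item We prove from the definitions that probability reasoning is \emph{\CE-hard}, and that it is \emph{\CE-complete} when instances with $N=0$ and $p>0$ are excluded. On all instances, deciding the equation $dN_Q=nN$ is \CE-complete.
\item We show that probability reasoning on all instances is \emph{complete for $\NP\wedge\CE$}. It lies in \CE{} if and only if $\NP\subseteq\CE$.
\item As a separate addition, we derive the \emph{facet} lower bounds of \cite{SHGFC25} from one small task.
\end{enumerate}

\paragraph{In more detail,} hardness uses one operator per transition and tape cell, so that a plan is a computation path followed by its verdict. Membership uses a machine with exactly $dN_Q$ accepting and $nN$ rejecting paths. Nothing else is needed.

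Our statement differs from the printed one in a single respect. The membership proof in \cite{SHGFC25} replaces $N_Q/\max(1,N)=n/d$ by $dN_Q=nN$. When $N=0$ and $p>0$, the first equation is false and the second is true. Item~1 thus covers everything that the original argument establishes. Item~2 shows that the missing case cannot be supplied without proving $\NP\subseteq\CE$, which to our knowledge is open. Table~\ref{tab:results} lists the results.

\subsection*{Related Work}

The problems and the \CE{} classification are due to Speck et al.~\cite{SHGFC25}, whose proof is the only earlier one we know. It builds on the study of plan counting by Speck, Mattm\"uller, and Nebel~\cite{SMN20}. Simulating a Turing machine by planning operators is Bylander's idea~\cite[Theorem~3.1]{Byl94}, and we use a standard form of his construction. Our point is that it already preserves the number of paths. The class \CE{} goes back to Simon~\cite{Sim75} and Wagner~\cite{Wag86}. Our arithmetic on path counts is the usual one for gap functions, as developed by Fenner, Fortnow, and Kurtz~\cite{FFK94}. Tor\'an~\cite{Tor91} gave an oracle relative to which $\NP\not\subseteq\CE$, and Rothe~\cite{Rot99} strengthened this separation. For facets, we follow a pattern found in \cite{SHGFC25} and in the work of Fichte et al.~\cite{FFH25} on argumentation: make every candidate a facet except for a few that test satisfiability.

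\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Name & Instances & Question & Compl. & Ref.\\
\midrule
\Ratio & all & $dN_Q=nN$ & \CE-c & Thm.~\ref{thm:main}\\
\Prob & $N>0$ or $p=0$ & $\mathbb P_\ell[\Pi,Q]=p$ & \CE-c & Thm.~\ref{thm:main}\\
\Prob & all & $\mathbb P_\ell[\Pi,Q]=p$ & $(\NP\wedge\CE)$-c & Thm.~\ref{thm:all}\\
\midrule
\textsc{FacetReason} & all & $o\in\mathcal F_\ell(\Pi)$ & \NP-c & Thm.~\ref{thm:facets}\\
\textsc{AtLeast-k-Facets} & all & $|\mathcal F_\ell(\Pi)|\ge k$ & \NP-c & Thm.~\ref{thm:facets}\\
\textsc{AtMost-k-Facets} & all & $|\mathcal F_\ell(\Pi)|\le k$ & \coNP-c & Thm.~\ref{thm:facets}\\
\textsc{Exact-k-Facets} & all & $|\mathcal F_\ell(\Pi)|=k$ & \DP-c & Thm.~\ref{thm:facets}\\
\bottomrule
\end{tabular}
\caption{\emph{Results proved in this paper.} The length bound $\ell$ is polynomial in every row, and ``-c'' means complete under polynomial-time many-one reductions.}
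\label{tab:results}
\end{table}

\section{Preliminaries}

\paragraph{Computational Complexity}
A \emph{machine} $M$ is a nondeterministic one-tape Turing machine whose paths all have polynomial length. A transition $(q,a,q',a',m)$ applies in control state $q$ on symbol $a$. It enters $q'$, writes $a'$, and moves the head by $m\in\{-1,0,1\}$. No transition leaves the two states $q_{\mathrm{acc}}$ and $q_{\mathrm{rej}}$. A maximal path \emph{accepts} if it ends in $q_{\mathrm{acc}}$, \emph{rejects} if it ends in $q_{\mathrm{rej}}$, and \emph{aborts} otherwise. We write $\acc_M(x)$ and $\rej_M(x)$ for the numbers of accepting and rejecting paths on input $x$.

A language $L$ is in \CE{} if some machine $M$ satisfies
\[
x\in L\iff \acc_M(x)=\rej_M(x).
\]
Forbidding aborts gives the same class, since an abort can be replaced by a choice between accepting and rejecting.

The class $\NP\wedge\CE$ consists of the languages $L_1\cap L_2$ with $L_1\in\NP$ and $L_2\in\CE$. Likewise, $\DP=\NP\wedge\coNP$. Reductions are polynomial-time many-one unless stated otherwise. A problem is \CE-complete \emph{on a set of instances} if it agrees there with a language in \CE{} and every language in \CE{} reduces to it using only those instances.

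\paragraph{Classical Planning}
A \emph{task} $\Pi=\langle\mathcal A,\mathcal O,\mathcal I,\mathcal G\rangle$ has Boolean variables $\mathcal A$, operators $\mathcal O$, an initial state $\mathcal I$, and a goal $\mathcal G$. States are total assignments to $\mathcal A$, and we identify a state with its set of true variables. The goal is a partial assignment, and so are the precondition and the effect of each operator. An operator is applicable in a state that satisfies its precondition, and applying it overwrites the state with its effect. We write
\[
X\Rightarrow Y
\]
for the operator that requires all variables in $X$ to be true, makes those in $Y$ true, and makes those in $X\setminus Y$ false.

A \emph{plan} is a sequence of operators that can be applied in turn from $\mathcal I$ and ends in a state satisfying $\mathcal G$. The plans with at most $\ell$ operators form the set $\Plans_\ell(\Pi)$. Throughout, $1\le\ell\le\|\Pi\|^c$, where $\|\Pi\|$ is the encoding size and $c\ge1$ is a fixed constant.

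\begin{example}[Running Example]\label{ex:run}
A courier starts in state $\{\mathit{home}\}$ and has the goal $\mathit{done}$. The operators are
\begin{align*}
\op{walk}&:\{\mathit{home}\}\Rightarrow\{\mathit{office}\},&
\op{unlock}&:\{\mathit{home}\}\Rightarrow\{\mathit{bike}\},\\
\op{ride}&:\{\mathit{bike}\}\Rightarrow\{\mathit{office}\},&
\op{deliver}&:\{\mathit{office}\}\Rightarrow\{\mathit{done}\}.
\end{align*}
There are two plans, $\langle\op{walk},\op{deliver}\rangle$ and $\langle\op{unlock},\op{ride},\op{deliver}\rangle$.
\end{example}

\section{From Machines to Probability Reasoning}

As in \cite{SHGFC25}, a \emph{query} $Q$ is a CNF formula about a plan. Each atom says that an operator is used, or that a variable is true, either at some step or at a specified step. Whether $\pi\models Q$ can be checked in polynomial time by executing $\pi$.

\begin{definition}[Probability Reasoning]
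An instance consists of a task $\Pi$, a bound $\ell$, a query $Q$, and a rational $p=n/d$, where $0\le n\le d$ and $d\ge1$ are integers in binary. Let
\[
N=|\Plans_\ell(\Pi)|,\qquad
N_Q=|\{\pi\in\Plans_\ell(\Pi)\mid\pi\models Q\}|,\qquad
\mathbb P_\ell[\Pi,Q]=\frac{N_Q}{\max(1,N)}.
\]
\Prob{} asks whether $\mathbb P_\ell[\Pi,Q]=p$, and \Ratio{} asks whether $dN_Q=nN$. The instance is \emph{degenerate} if $N=0$ and $p>0$.
\end{definition}

The two problems agree on non-degenerate instances. For $N>0$, multiply by $dN$. For $N=0$ and $p=0$, both answers are yes. On a degenerate instance, \Prob{} answers no and \Ratio{} answers yes.

\begin{example}
Take the task of Example~\ref{ex:run} with $Q=\op{ride}$ and $p=1/2$. For $\ell=3$, we have $N=2$ and $N_Q=1$, so both answers are yes. For $\ell=1$, the instance is degenerate. The probability is $0$, although $2N_Q=N$.
\end{example}

\subsection{Plans as Computation Paths}

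Our only construction turns each accepting or rejecting path into exactly one plan.

\begin{lemma}[$\star$\protect\footnote{The appendix contains the full proof of each statement that carries a star.}]\label{lem:sim}
Fix a machine $M$. From an input $x$, one can compute in polynomial time a task $\Pi$, a bound $\ell\le\|\Pi\|$, and an operator \op{accept} such that, for the query $Q=\op{accept}$,
\[
N_Q=\acc_M(x)\qquad\text{and}\qquad N=\acc_M(x)+\rej_M(x).
\]
\end{lemma}

Asking for $p=1/2$ now compares the two path counts. For the converse direction, a machine can guess a plan together with a counter.

\begin{theorem}[$\star$]\label{thm:main}
\Ratio{} is \CE-complete, and \Prob{} is \CE-complete on non-degenerate instances. Both are \CE-hard even when $N>0$, the query is a single operator, and $p=1/2$.
\end{theorem}

\subsection{Empty Plan Spaces}

For $p>0$, a positive answer to \Prob{} also certifies that a plan exists. This is an \NP{} condition, and it accounts for the whole difference between the two problems.

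\begin{theorem}[$\star$]\label{thm:all}
On all instances, \Prob{} is complete for $\NP\wedge\CE$. It is \CE-complete if and only if $\NP\subseteq\CE$.
\end{theorem}

\begin{remark}
The difference disappears under Turing reductions. We have $N=0$ exactly if \Ratio{} answers yes for the empty (true) query and $p=0$. Two calls to \Ratio{} therefore decide \Prob{} on every instance. By Theorem~\ref{thm:main}, the two problems are polynomial-time Turing equivalent.
\end{remark}

\section{Faceted Reasoning}

This section is independent of the previous one. An operator is an (inclusive) \emph{facet} if some plan in $\Plans_\ell(\Pi)$ uses it and some other plan in $\Plans_\ell(\Pi)$ does not. Let $\mathcal F_\ell(\Pi)$ be the set of these operators. Like the complexity analysis in \cite{SHGFC25}, we count only inclusive facets. Table~\ref{tab:results} defines the four associated problems.

With an empty goal, the empty sequence is a plan, so the facets are just the operators that can be executed within $\ell$ steps. This makes them easy to count in a reduction, and we recover Theorems~10 and~13, Lemma~11, and Corollary~12 of \cite{SHGFC25}.

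\begin{theorem}[$\star$]\label{thm:facets}
For polynomially bounded plans, \textsc{FacetReason} and \textsc{AtLeast-k-Facets} are \NP-complete, \textsc{AtMost-k-Facets} is \coNP-complete, and \textsc{Exact-k-Facets} is \DP-complete.
\end{theorem}

\section{Discussion: Comparison with the Original Proof}

The hardness proof in \cite{SHGFC25} encodes the accepting paths by a parsimonious Cook--Levin reduction and builds a second encoding for the rejecting paths. It merges the two formulas and then invokes the parsimonious reduction from formulas to tasks of \cite{SMN20}. Lemma~\ref{lem:sim} replaces all four steps. A formula has to describe an entire computation, with clauses that keep untouched cells unchanged and auxiliary variables that add no models. An operator describes a single step, and the semantics of planning keeps the other cells unchanged.

The membership proof in \cite{SHGFC25} translates both plan counts into model counts and then uses the fact that multiples of model counts can be compared in \CE. We write down the required machine instead. As a result, the proof of Theorem~\ref{thm:main} invokes no earlier theorem.

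\section{Conclusion and Future Work}

A one-to-one simulation of machine paths shows that probability reasoning over polynomially bounded plans is \CE-complete on non-degenerate instances. The same simulation shows completeness for $\NP\wedge\CE$ on all instances. Whether these two classes coincide is the question of whether $\NP\subseteq\CE$, and by Tor\'an's oracle a positive answer would need a non-relativizing proof. On the planning side, it would be interesting to know which restrictions on operators make the single-operator case tractable.

\begin{thebibliography}{99}\small
\bibitem{Byl94} T.~Bylander. The computational complexity of propositional STRIPS planning. \emph{Artificial Intelligence} 69:165--204, 1994.
\bibitem{Coo71} S.~A. Cook. The complexity of theorem-proving procedures. \emph{STOC}, 1971.
\bibitem{FFK94} S.~Fenner, L.~Fortnow, and S.~Kurtz. Gap-definable counting classes. \emph{Journal of Computer and System Sciences} 48:116--148, 1994.
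\bibitem{FFH25} J.~K. Fichte, N.~Fr\"ohlich, M.~Hecher, V.~Lagerkvist, Y.~Mahmood, A.~Meier, and J.~Persson. Facets in argumentation: A formal approach to argument significance. arXiv:2505.10982, 2025.
\bibitem{PY82} C.~H. Papadimitriou and M.~Yannakakis. The complexity of facets (and some facets of complexity). \emph{STOC}, 1982.
\bibitem{Rot99} J.~Rothe. Immunity and simplicity for exact counting and other counting classes. \emph{RAIRO Theoretical Informatics and Applications} 33(2):159--176, 1999.
\bibitem{Sim75} J.~Simon. \emph{On Some Central Problems in Computational Complexity}. PhD thesis, Cornell University, 1975.
\bibitem{SHGFC25} D.~Speck, M.~Hecher, D.~Gnad, J.~K. Fichte, and A.~B. Corr\^ea. Counting and reasoning with plans. \emph{AAAI}, 2025. Statement numbers refer to arXiv:2502.00145.
\bibitem{SMN20} D.~Speck, R.~Mattm\"uller, and B.~Nebel. Symbolic top-$k$ planning. \emph{AAAI}, 2020.
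\bibitem{Tor91} J.~Tor\'an. Complexity classes defined by counting quantifiers. \emph{Journal of the ACM} 38(3):753--774, 1991.
\bibitem{Wag86} K.~W. Wagner. The complexity of combinatorial problems with succinct input representation. \emph{Acta Informatica} 23:325--356, 1986.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $T\ge\max(1,|x|)$ be a polynomial bound on the length of the paths on $x$. The head starts at cell $0$. The variables of $\Pi$ are $\mathit{done}$, the control states of $M$, and, for each cell $-T\le i\le T$, a head marker $h_i$ and a pair $(i,a)$ for every tape symbol $a$. A configuration is represented by its control state, its head marker, and one pair per cell. The initial state is the initial configuration, and the goal is $\mathit{done}$. For every transition $(q,a,q',a',m)$ and every $|i|<T$, there is an operator
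\[
\{q,\ h_i,\ (i,a)\}\Rightarrow\{q',\ h_{i+m},\ (i,a')\}.
\]
We add $\op{accept}:\{q_{\mathrm{acc}}\}\Rightarrow\{\mathit{done}\}$ and $\op{reject}:\{q_{\mathrm{rej}}\}\Rightarrow\{\mathit{done}\}$, and we set $\ell=T+1\le\|\Pi\|$.

Whenever $M$ can make a step, it has made fewer than $T$ steps, so its head is at a cell with $|i|<T$. Hence, in every reachable configuration, the applicable transition operators correspond one-to-one to the applicable transitions and yield the same successors. Only \op{accept} and \op{reject} achieve the goal. After either of them, no control state is true and no operator applies. The plans are therefore exactly the accepting paths followed by \op{accept} and the rejecting paths followed by \op{reject}. All of them have length at most $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(Hardness): Let $L\in\CE$ be witnessed by a machine $M$ without aborts, and apply Lemma~\ref{lem:sim}. Then $N>0$, because $M$ has at least one path on $x$. Moreover,
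\[
x\in L\iff\acc_M(x)=\rej_M(x)\iff 2N_Q=N\iff\mathbb P_\ell[\Pi,\op{accept}]=\tfrac12 .
\]

(Membership): Reject malformed inputs. Otherwise, guess a sequence $\pi$ of at most $\ell$ operators, an integer $j\ge0$ with as many bits as $d$, and a bit $b$, with one path for each triple. Then
\begin{itemize}
\item accept if $\pi$ is a plan, $\pi\models Q$, $j<d$, and $b=0$;
\item reject if $\pi$ is a plan, $j<n$, and $b=1$;
\item abort in all other cases.
\end{itemize}
This machine runs in polynomial time and has $dN_Q$ accepting and $nN$ rejecting paths. So \Ratio{} is in \CE, and it agrees with \Prob{} on non-degenerate instances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(Membership): The positive instances of \Prob{} are the non-degenerate positive instances of \Ratio. Being non-degenerate is in \NP: check that $p=0$ or guess a plan.

(Hardness): Let $M_1$ be an \NP{} machine for $L_1$, and let $M_2$ witness $L_2\in\CE$ without aborts. On input $x$, the machine $M$ runs $M_1$ and aborts unless $M_1$ accepts. It then runs $M_2$ on $x$ and adopts its verdict. Lemma~\ref{lem:sim} gives
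\[
N_Q=\acc_{M_1}(x)\acc_{M_2}(x),\qquad
N=\acc_{M_1}(x)\bigl(\acc_{M_2}(x)+\rej_{M_2}(x)\bigr).
\]
If $x\notin L_1$, the probability is $0$. If $x\in L_1$, then $N>0$, and the probability is $1/2$ exactly when $x\in L_2$. Thus $\mathbb P_\ell[\Pi,\op{accept}]=1/2$ if and only if $x\in L_1\cap L_2$.

(Equivalence): The problem is \NP-hard, as we may take $L_2$ to contain all strings. Since \CE{} is closed under reductions, membership in \CE{} implies $\NP\subseteq\CE$.

Conversely, if $\NP\subseteq\CE$, the problem is the intersection of two \CE{} languages. Let $g_1$ and $g_2$ be the differences $\acc-\rej$ of abort-free machines for them. Choose one of the two machines, run it twice, and accept if the verdicts agree, rejecting otherwise. The resulting difference is $g_1^2+g_2^2$, which vanishes exactly on the intersection. So the problem is in \CE, and it is \CE-hard by Theorem~\ref{thm:main}.
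\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:facets}]
(Membership): A facet is certified by two plans. Having at least $k$ facets is certified by $k$ distinct operators with two plans each. ``At most $k$'' is the complement of ``at least $k+1$'', and ``exactly $k$'' is the conjunction of ``at least $k$'' and ``at most $k$''.

(Hardness): We use that CNF satisfiability is \NP-complete~\cite{Coo71}, and that deciding whether a CNF $F$ is satisfiable while a CNF $G$ is unsatisfiable is \DP-complete~\cite{PY82}. View $F$ and $G$ as sets of clauses over disjoint sets of variables, with $r$ variables in total.

The task has a state variable for every literal and every clause, a variable $u_v$ for every formula variable $v$, and three further variables $f,g_1,g_2$. Initially, exactly the $u_v$ are true. The goal is empty, and $\ell=r+1$. For every $v$ and each literal $\lambda\in\{v,\neg v\}$, there is an operator
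\[
\{u_v\}\Rightarrow\{\lambda\}\cup\{C\in F\cup G\mid\lambda\in C\}.
\]
There are also three tests: $F\Rightarrow\{f\}$, $G\Rightarrow\{g_1\}$, and $G\Rightarrow\{g_2\}$.

The empty sequence is a plan, so the facets are the operators executable within $\ell$ steps. All $2r$ literal operators are applicable initially. A plan chooses at most one literal per variable, so a test can be executed only if its formula is satisfiable. In that case, it can be executed after $r$ literal operators. Writing $[\cdot]$ for the $0/1$ truth value, we get
\[
|\mathcal F_\ell(\Pi)|=2r+[F\text{ is satisfiable}]+2\,[G\text{ is satisfiable}].
\]
This equals $2r+1$ exactly if $F$ is satisfiable and $G$ is not, which gives \DP-hardness. Now fix an unsatisfiable $G$. Then $F$ is satisfiable if and only if its test is a facet, and also if and only if there are at least $2r+1$ facets. It is unsatisfiable if and only if there are at most $2r$. This gives the other three lower bounds.
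\end{proof}

\end{document}
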